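# Driven rectifier RNNs with Gaussian weights follow mean-field theory at a random gain for $n^{0.54}$ steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent and deep networks have the same equal-time mean-field theory. Yet in simulations some finite recurrent ReLU networks are unstable at gains for which this theory predicts stability. We determine the law behind this effect for networks of width $n$ with Gaussian parameters and ReLU or leaky ReLU activation. There is one random number $\Lambda$, a function of the recurrent weights alone, such that the kernel follows the mean-field equations with the squared gain multiplied by $e^{\Lambda}$. This holds with high probability for $n^{0.54}$ steps, for any gain, any bias variance and any input sequences fixed independently of the parameters. The variable $\sqrt n\,\Lambda$ is asymptotically Gaussian, with variance $5$ for ReLU. For a drive of constant strength we obtain the finite-size scaling limit at the critical gain. With ReLU and $g^2/2=1+\mu/\sqrt n$, a limiting fraction $\Phi(\mu/\sqrt5)$ of the networks grows exponentially up to this time horizon, and the others settle on a random plateau with an explicit law. Deep networks of the same size show neither effect.

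## 1 Introduction

Wide neural networks with random parameters converge to Gaussian processes, whose kernels solve mean-field equations [1–3]. Segadlo, Epping, van Meegen, Dahmen, Krämer and Helias [4] derived these equations for deep networks (DNNs) and recurrent networks (RNNs) in one formalism. They showed that the equal-time kernels of the two architectures coincide and that the corrections of order $1/n$ differ. They also observed a finite-size instability: near the critical gain, individual ReLU RNNs with thousands of neurons deviate strongly from the theory. They attributed it to fluctuations that add coherently over time.

An expansion in $1/n$ at a fixed number of steps cannot describe this regime, and neither can convergence rates at a fixed number of steps [5]. Time and width have to grow together. For DNNs the joint limit is governed by the ratio of depth to width [6, 7]. For linear recurrences with complex Gaussian weights, Seleznova [8] computed the mean signal energy exactly, with and without input sequences, and found the time scale $\sqrt n$. She left the rectifier case open. Two features make it difficult. The state depends on the matrix that acts on it, and at the critical gain the mean-field dynamics does not contract small errors exponentially. Biases and inputs add a third difficulty, because they keep displacing the state.

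Here we solve the joint limit for rectifier RNNs with Gaussian parameters, including biases and arbitrary fixed input sequences. For $n^{0.54}$ steps the network follows the mean-field equations at a gain that is shifted by an asymptotically Gaussian amount of order $n^{-1/2}$. The shift is a property of the weight matrix and is the same for all inputs. The horizon exceeds $\sqrt n$ by a power of $n$, which is long enough to separate networks that settle from networks that grow. For a drive of constant strength near the critical gain, this gives the probability of the finite-size instability and the distribution of the activity in the stable networks.

## 2 Theoretical background

### 2.1 Network architectures and parameter priors

The activation function is

$$\phi(h)=\phi_1h+\phi_2|h|,\qquad \phi_1\ge\phi_2>0,\qquad \phi_1^2+\phi_2^2=1. \tag{1}$$

This covers ReLU and leaky ReLU, normalized so that $\mathbb E\,\phi(Z)^2=1$ for $Z\sim\mathcal N(0,1)$. We set $\phi'(0)=\phi_1+\phi_2$ and

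$$\kappa=\operatorname{Var}\phi(Z)^2=2+12\,\phi_1^2\phi_2^2 .$$

The pre-activations $h^{(a)}\in\mathbb R^n$ of the RNN obey

$$h^{(a)}=\sqrt\chi\;W\phi(h^{(a-1)})+W^{(\mathrm{in})}x^{(a)}+\xi^{(a)}, \tag{2}$$

where the first term is absent for $a=0$. The parameters are independent, with $W_{ij}\sim\mathcal N(0,1/n)$, $W^{(\mathrm{in})}_{ij}\sim\mathcal N(0,g_0^2/n_{\rm in})$ and $\xi^{(a)}_i\sim\mathcal N(0,\sigma^2)$. The biases are either static or independent across time. The ReLU network of [4] has $\chi=g^2/2$ and $\kappa=5$. In the DNN all parameters are redrawn in every layer.

We write the last two terms of (2) as $\sqrt n\,Uv_a$. Here $U$ is an $n\times n_v$ matrix with independent $\mathcal N(0,1/n)$ entries, and

$$v_a=\big(g_0x^{(a)}/\sqrt{n_{\rm in}},\ \sigma\,\mathbf b_a\big).$$

The unit vectors $\mathbf b_a$ are equal for static biases and orthogonal for independent biases. From now on a *drive* is any deterministic sequence $v_0,v_1,\dots\in\mathbb R^{n_v}$ with $v_0\ne0$.

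### 2.2 Kernel and mean-field theory

Run the same network on two drives $v$ and $v'$, which may coincide. The kernel, which is the auxiliary variable of [4], is

$$C_{ab}=\mathbb 1_{a,b\ge1}\,\frac\chi n\big\langle\phi(h^{(a-1)}),\phi(h'^{(b-1)})\big\rangle+\langle v_a,v'_b\rangle . \tag{3}$$

We write $C_a$ and $C'_b$ for the equal-time values of the two drives, and $R_{ab}=C_{ab}/\sqrt{C_aC'_b}$ for the correlation coefficient. Given the hidden parameters, a Gaussian readout at time $A$ has variance $C_{A+1}$, if the readout has gain $\chi$ and $v_{A+1}$ encodes its bias.

With $f(R)=\mathbb E\,\phi(Z)\phi(Z')$ for standard Gaussians of correlation $R$, the mean-field equations of [4] read

$$\bar C_a(\chi)=\sum_{k=0}^a\chi^{a-k}\|v_k\|^2,\qquad 
\bar C_{ab}=\mathbb 1_{a,b\ge1}\,\chi\sqrt{\bar C_{a-1}\bar C'_{b-1}}\;f(\bar R_{a-1,b-1})+\langle v_a,v'_b\rangle . \tag{4}$$

We also use the map of squared distances, $\Psi(x)=2-2f(1-x/2)$ on $[0,4]$. For $x=2-2\cos\alpha$ the arc-cosine formula [9] gives

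$$\Psi(x)=x-\frac{4\phi_2^2}{\pi}(\sin\alpha-\alpha\cos\alpha),\qquad \Psi'(x)=1-\frac{2\phi_2^2}{\pi}\,\alpha . \tag{5}$$

Thus $\Psi$ is increasing and concave with $\Psi(0)=0$. Since $\alpha\ge\sqrt x$,

$$\Psi(x)\le x-\frac{4\phi_2^2}{3\pi}x^{3/2},\qquad |\Psi(x)-\Psi(y)|\le\Psi(|x-y|). \tag{6}$$

Below, $K$, $c$ and the constants in $O(\cdot)$ depend only on $\phi$. In Sections 4 and 6.3 they may also depend on the parameters fixed there. The width $n$ is always sufficiently large, and $\Rightarrow$ denotes convergence in distribution.

## 3 Mean-field theory at a random gain

**Theorem 1.** *For the RNN (1), (2) there is a random variable $\Lambda$, a function of $W$ alone, with*

$$\sqrt n\,\Lambda\Rightarrow\mathcal N(0,\kappa),$$

*such that the following holds for $n\ge n_0(\phi)$. Fix any $\chi>0$ and any two drives, all of which may depend on $n$. With probability at least $1-\exp(-n^{0.255})$, for all $a,b\le n^{0.54}$:*

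*(i) $\big|C_a/\bar C_a(\chi e^\Lambda)-1\big|\le n^{-0.006}$, and likewise for $C'_b$.*

*(ii) $\big|R_{ab}-\bar R_{ab}(\chi e^\Lambda)\big|\le n^{-0.006}$.*

*(iii) Let $n^{-0.2}\le\vartheta\le1$ and let $k$ be an integer with $n^{0.003}/\vartheta\le k\le\min(a,b)$. Suppose that $\|v_t\|^2\le\vartheta^3\bar C_t(\chi e^\Lambda)$ for $a-k<t\le a$, and likewise for $v'$ and $b$. Then the bound in (ii) improves to $Kn^{-0.006}\vartheta^2$.*

In the situation of (iii), $1-R_{ab}$ is itself $O(\vartheta^2)$. Part (iii) says that the random gain also describes these small decorrelations on their own scale. The rest of this section proves the theorem.

### 3.1 Auxiliary variables

Let $M=[W,U]$, and regard $\mathbb R^n$ as the first block of $\mathbb R^{n+n_v}$. Define

$$\gamma(z)=\|\phi(Mz)\|^2,\qquad F(z)=\phi(Mz)/\sqrt{\gamma(z)},\qquad D_z=\operatorname{diag}\phi'(Mz).$$

The state is described by the unit vector $z_a=\big(\sqrt{\chi/n}\,\phi(h^{(a-1)}),\,v_a\big)/\sqrt{C_a}$, whose first block is zero for $a=0$. Put $r_a=v_a/\sqrt{C_a}$ and $\rho_a=\sqrt{1-\|r_a\|^2}$. Since $h^{(a)}=\sqrt{nC_a}\,Mz_a$ and $\phi$ is homogeneous,

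$$C_{a+1}=\chi\,\gamma(z_a)\,C_a+\|v_{a+1}\|^2,\qquad z_{a+1}=\big(\rho_{a+1}F(z_a),\,r_{a+1}\big),\qquad R_{ab}=\langle z_a,z'_b\rangle. \tag{7}$$

If $\gamma(z)=0$ we let $F(z)$ be a fixed unit vector, and if $C_a=0$ we set $r_a=0$. Neither case occurs on the events used below.

Mean-field theory replaces $\gamma(z_a)$ by $1$. We show that in time averages it should be replaced by $e^\Lambda$. The proof uses the scales

$$T=\lfloor n^{0.54}\rfloor,\quad s=\lceil n^{0.18}\rceil,\quad u=n^{0.26},\quad \omega=\sqrt{u/n}=n^{-0.37},$$

$$\epsilon=n^{-0.23}\log n,\qquad \beta=n^{-0.01}\log^2n .$$

Note that $T\le s^3$ and $\omega\ll\epsilon\ll1/s$.

### 3.2 Sequential conditioning

An *exploration* of length $d\le n$ is a sequence of query vectors, each a measurable function of the products of $M$ with the earlier ones. Gram–Schmidt turns the queries into orthonormal vectors $e_1,\dots,e_d$. If a query lies in the previous span, we add a new direction by a fixed rule. Put

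$$g_l=Me_l,\qquad\mathcal F_l=\sigma(g_1,\dots,g_l),\qquad V_l=\operatorname{span}(e_1,\dots,e_l).$$

Let $P_l$ be the projection onto $V_l$, and write $V=V_d$ and $P=P_d$.

The vector $e_l$ is $\mathcal F_{l-1}$-measurable. By rotation invariance and induction, $M(I-P_l)$ is distributed, given $\mathcal F_l$, as $M'(I-P_l)$ for an independent copy $M'$ of $M$. In particular the $g_l$ are independent $\mathcal N(0,I/n)$ vectors. This is the conditioning technique of [10, 11]. It gives the following uniform estimates, proved in Appendix 6.1.

**Lemma 1.** *Consider an exploration of length $d$.*

*(a) For each $j\ge1$, with probability at least $1-Ke^{-j}$, for all $l\le d$ and all $x\in V_l$ with $\|x\|\le1$,*

$$\|P_l(M^{\mathsf T}D_x^2Mx-x)\|\le K\Big(\sqrt{\tfrac{l+j}{n}}+\tfrac{l+j}{n}\Big).$$

*(b) If $d\le5T$, then with probability at least $1-Ke^{-u}$, for all unit vectors $x,y,z\in V$ and all $w\in V$,*

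$$\|Mw\|\le2\|w\|,\qquad \|P(M^{\mathsf T}D_z^2Mw-w)\|\le\epsilon\|w\|, \tag{8}$$

$$\gamma(x)-\gamma(z)=2\langle M^{\mathsf T}D_z^2Mz-z,\;x-z\rangle+O(\epsilon\|x-z\|^2), \tag{9}$$

$$\|F(x)-F(y)\|^2=\Psi(\|x-y\|^2)+O(\epsilon\|x-y\|^2), \tag{10}$$

$$\langle F(x)-F(y),D_zMw\rangle=\langle x-y,w\rangle+O\big((\epsilon+\|x-z\|+\|y-z\|)\,\|x-y\|\,\|w\|\big). \tag{11}$$

The vector in (a) is half the gradient of $\gamma(x)-\|x\|^2$ on $V_l$, and its inner product with $x$ is $\gamma(x)-\|x\|^2$. So (a) bounds both $|\gamma-1|$ and the Lipschitz constant of $\gamma$ on the unit sphere of $V_l$. In the same way, (8) gives $|\gamma-1|\le\epsilon$ and the Lipschitz constant $2\epsilon$ on the unit sphere of $V$.

By (6), (10) and Young's inequality, for $\delta=\|x-y\|$,

$$\|F(x)-F(y)\|\le2\delta,\qquad \|F(x)-F(y)\|^2\le\delta^2-c\,\delta^3+K\epsilon^3. \tag{12}$$

For unit vectors $e,e'\in\mathbb R^n$ we have the identity

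$$\|(\rho e,r)-(\rho'e',r')\|^2=\rho\rho'\|e-e'\|^2+(\rho-\rho')^2+\|r-r'\|^2 . \tag{13}$$

When $\rho^2+\|r\|^2=\rho'^2+\|r'\|^2=1$, the middle term is at most $\|r\|^2+\|r'\|^2$. It is at most $\|r-r'\|^2$ if $\|r\|,\|r'\|\le2/3$.

The resulting recursions are controlled by an elementary lemma, proved in Appendix 6.2.

**Lemma 2.** *If $\delta_k\in[0,2]$ and $\delta_{k+1}^2\le\delta_k^2-c\,\delta_k^3+\eta^3$ for all $k$, then $\delta_k\le K\big(\min\{\delta_0,\frac1{k+1}\}+\eta\big)$.*

### 3.3 The random gain

Let $z^\circ_0$ be the first coordinate vector of $\mathbb R^n$, and let $z^\circ_{a+1}=F(z^\circ_a)$. We define

$$z_*=z^\circ_s,\qquad \Lambda=\log\gamma(z_*),$$

with $\Lambda=0$ if $\gamma(z_*)=0$. Both depend on $W$ only.

The *basic exploration* queries $z^\circ_0,\dots,z^\circ_{s+T}$, then $z_0,\dots,z_T$, and then $z'_0,\dots,z'_T$. On the event of Lemma 1(b), apply (12) and Lemma 2 to the pairs $(z^\circ_{a-k+i},z^\circ_{b-k+i})$ with $0\le i\le k$. This gives

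$$\|z^\circ_a-z^\circ_b\|\le\frac K{k+1}\qquad\text{for }k\le s\text{ and }k\le a,b\le s+T. \tag{14}$$

**Lemma 3.** *For $1\le j\le u$ we have $|\Lambda|\le K\sqrt{j/n}$ with probability at least $1-Ke^{-j}$. Moreover $\sqrt n\,\Lambda\Rightarrow\mathcal N(0,\kappa)$.*

*Proof.* Join $k\le s$ to $s$ through the times $k_0=k$ and $k_{i+1}=\min(2k_i+1,s)$. Since $z^\circ_a\in V_{a+1}$, Lemma 1(a) and (14) give, with probability at least $1-Ke^{-j}$,

$$|\gamma(z^\circ_k)-\gamma(z_*)|\le\sum_i\frac K{k_i+1}\sqrt{\frac{k_i+1+j}n}\le K\sqrt{\frac j{(k+1)n}} . \tag{15}$$

Lemma 1(a) also gives $|\gamma(z^\circ_0)-1|\le K\sqrt{j/n}$. Together with (15) for $k=0$, this proves the first claim.

Now fix $k$. For $1\le b\le k$, the overlap $\langle z^\circ_0,z^\circ_b\rangle$ is bounded by $K$ times the norm of the first row of $[g_1,\dots,g_k]$, so it tends to zero in probability. By (10), $\langle z^\circ_a,z^\circ_b\rangle\to f_a$ for $a<b\le k$, where $f_a$ is the $a$-th iterate of $f$ at $0$. The numbers $f_a$ increase within $[0,1)$. The limiting Gram matrix is the sum of the positive semidefinite matrix $(f_{\min(a,b)})$ and $\operatorname{diag}(1-f_a)$, so it is positive definite.

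By continuity of the Cholesky factor, the coordinates of $z^\circ_k$ in the basis $e_1,\dots,e_{k+1}$ converge in probability to a deterministic unit vector $(\alpha_l)$. Lemma 1(a) then gives

$$\gamma(z^\circ_k)=\Big\|\phi\Big(\sum_l\alpha_lg_l\Big)\Big\|^2+o_P(n^{-1/2}).$$

The first term is an average of $n$ independent copies of $\phi(Z)^2$. Hence $\sqrt n\,(\gamma(z^\circ_k)-1)\Rightarrow\mathcal N(0,\kappa)$ for every fixed $k$. Letting $k\to\infty$ in (15) completes the proof. ∎

### 3.4 A corrector for the linear term

Put

$$D=D_{z_*},\qquad p=D^2Mz_*,\qquad \Pi=I-P_{s+1},\qquad \zeta=\Pi M^{\mathsf T}p .$$

The objects $\Lambda$, $D$, $p$ and $\Pi$ are $\mathcal F_{s+1}$-measurable. On the event of Lemma 1(b) we have $\|P\zeta\|\le\epsilon$ and $\|p\|\le4$. Since $\langle p,Mz_*\rangle=\gamma(z_*)$, we also have $\|p\|\ge1/4$.

By (9), the main variation of the gain along a trajectory is $2\langle\zeta,z_t\rangle$. Bounding it term by term is not enough even at $\sqrt n$ steps. The next lemma will make its sum over time telescope.

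**Lemma 4.** *Consider an exploration of length $d\le5T$ that extends the basic one. With probability at least $1-Ke^{-u}$ there is a $w\in V$ with*

$$\|w\|\le K\epsilon\sqrt s,\qquad \|P(\zeta-w+DMw)\|\le K\|w\|/s .$$

*Proof.* We work in the coordinates $e_1,\dots,e_d$. The coordinates of $P\zeta$ are $\zeta_l=\langle p,g_l\rangle$ for $l>s+1$ and zero otherwise. Split the matrix with entries $\langle e_l,Dg_k\rangle\,\mathbb 1_{k>s+1}$ into its strictly lower triangular part $L$, where $l>k$, and the remainder $N$.

For fixed unit vectors $x,y\in\mathbb R^d$,

$$x^{\mathsf T}Ny=\sum_{k>s+1}y_k\Big\langle\sum_{l\le k}x_le_l,\;Dg_k\Big\rangle .$$

Given $\mathcal F_{k-1}$, the $k$-th term is a centered Gaussian with variance at most $2y_k^2/n$. So the sum is sub-Gaussian with variance proxy $2/n$. A union bound over $1/4$-nets gives $\|N\|\le\epsilon$ with probability at least $1-e^{-u}$. By (8), $\|L+N\|\le1+\epsilon$, and hence $\|L\|\le1+2\epsilon$.

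Let $\eta=1/s$. Since $L$ is nilpotent, the equations

$$w=P\zeta+\hat w,\qquad \hat w=(1-\eta)Lw$$

have a unique solution, and its first $s+1$ coordinates vanish. As $\epsilon\ll\eta$, we have $\|\hat w\|^2\le(1-\eta/2)\|w\|^2$.

Row $l$ of $L$ is $\mathcal F_{l-1}$-measurable, so by induction $\hat w_l$ is too. Therefore

$$\exp\Big(\alpha\langle\hat w,\zeta\rangle-\frac{\alpha^2\|p\|^2\|\hat w\|^2}{2n}\Big)$$

has expectation one for every real $\alpha$. Take $\alpha=n\eta/64$. Markov's inequality and $\|p\|\le4$ give, outside a further event of probability $e^{-u}$,

$$\langle\hat w,\zeta\rangle\le\frac\eta8\|\hat w\|^2+\frac{64u}{n\eta}.$$

Since $u/(n\eta)\le\epsilon^2$, it follows that

$$\|w\|^2=\|\hat w\|^2+2\langle\hat w,\zeta\rangle+\|P\zeta\|^2\le(1-\eta/4)\|w\|^2+K\epsilon^2 .$$

This is the first claim. The second follows from $P(\zeta-w+DMw)=\eta Lw+Nw$. ∎

### 3.5 The time-averaged gain

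**Proposition 1.** *With probability at least $1-Ke^{-u/2}$, for all $0\le k\le t\le T$,*

$$\Big|\sum_{a=k}^{t-1}\big(\log\gamma(z_a)-\Lambda\big)\Big|\le K\beta\Big(1+\sum_{a=k+1}^t\|r_a\|^2\Big). \tag{16}$$

*Proof.* Call an integer interval $I=[t_1,t_2]\subset[0,T]$ *quiet* if $\sum_{t_1<a\le t_2}\|r_a\|^2\le1/4$. A single point is quiet. A greedy partition splits $[k,t-1]$ into at most $1+4\sum_{a=k+1}^t\|r_a\|^2$ quiet intervals. It therefore suffices to bound the sum over each quiet interval by $K\beta$.

**Step 1: trajectories that are independent of $\zeta$.** Let

$$\tilde M=M-p\,\zeta^{\mathsf T}/\|p\|^2,$$

with $\tilde M=M$ if $p=0$, and define $\tilde F$ from $\tilde M$ as $F$ is defined from $M$. Given $\mathcal F_{s+1}$, the vector $\zeta$ has law $\mathcal N(0,\|p\|^2\Pi/n)$ and is independent of $\tilde M$.

We want to run the dynamics of $\tilde M$ with the drive $r_t$. But $r_t$ depends on $\zeta$ through $C_t$, so we use a finite family of substitutes. Let $\nu=n^{-0.1}$. A *profile* consists of an interval $I=[t_1,t_2]\subset[0,T]$ and a function $\tilde\ell:I\to\nu\mathbb Z\cap[-n,n]$ with at most $n^{1/4}$ jumps. There are at most $\exp(Kn^{1/4}\log n)\le e^{u/2}$ profiles. For each of them put

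$$B_t=\bar C_{t_1}(\chi)\,(\chi e^\Lambda)^{t-t_1},\qquad \tilde r_t=v_t\,\big(B_te^{\tilde\ell_t}\big)^{-1/2},$$

and replace $\tilde r_t$ by zero if its norm exceeds $2/3$. Define

$$\tilde z_{t_1}=z_*,\qquad \tilde z_{t+1}=\Big(\sqrt{1-\|\tilde r_{t+1}\|^2}\;\tilde F(\tilde z_t),\ \tilde r_{t+1}\Big),\qquad Y_t=\langle\zeta,\tilde z_t\rangle .$$

This trajectory is determined by $\mathcal F_{s+1}$ and $\tilde M$. Given these, $Y_t$ is a centered Gaussian with variance $\|p\|^2\|\Pi\tilde z_t\|^2/n$. As $\Pi z_*=0$, with probability at least $1-Ke^{-u}$,

$$|Y_t|\le8\omega\,\|\tilde z_t-z_*\|\qquad\text{for all }t\in I. \tag{17}$$

The product $\tilde M\tilde z_t$ can be computed from $M\tilde z_t$ and $\mathcal F_{s+1}$. So appending the $\tilde z_t$ to the basic exploration gives an exploration of length at most $5T$.

We now work on the event that Lemma 1 with $j=u$, Lemma 4 and (17) hold for every profile. Its probability is at least $1-Ke^{-u/2}$. The remaining steps are deterministic. Fix a quiet interval $I$.

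**Step 2: the state stays near $z_*$.** Let $\theta_t=\|z_t-z_*\|$. Apply (12) and (13) to the pairs $(z_t,z^\circ_{s+t})$ and sum over $I$. The squared distances telescope, which gives

$$\sum_{t\in I}\|z_t-z^\circ_{s+t}\|^3\le K(1+T\epsilon^3)\le K.$$

By (14), $\|z^\circ_{s+t}-z_*\|\le K/s$, and $T\le s^3$. Hence $\sum_I\theta_t^3\le K$. Hölder's inequality gives

$$\sum_{t\in J}\theta_t^{\,q}\le K|J|^{1-q/3}\qquad\text{for }J\subset I\text{ and }1\le q\le3. \tag{18}$$

Lemma 1(a) gives $\|P_{s+1}(M^{\mathsf T}p-z_*)\|\le K\omega$. With the Lipschitz bound on $\gamma$ and (9), we obtain

$$|\log\gamma(z_t)-\Lambda|\le K\epsilon\theta_t, \tag{19}$$

$$\log\gamma(z_t)-\Lambda=2e^{-\Lambda}\langle\zeta,z_t\rangle+O(\epsilon\theta_t^2+\omega\theta_t). \tag{20}$$

By (18), the errors in (20) sum to at most $K(\epsilon T^{1/3}+\omega T^{2/3})\le K\beta$.

**Step 3: choice of the profile.** The function $\ell_t=\log(C_t/B_t)$ satisfies

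$$\ell_{t+1}-\ell_t=\log\gamma(z_t)-\Lambda-\log(1-\|r_{t+1}\|^2).$$

By (18) and (19), its total variation on $I$ is at most $K(1+\epsilon T^{2/3})\le n^{0.14}$. Also $|\ell_{t_1}|\le2T\epsilon$, because $|\gamma-1|\le\epsilon$.

Start $\tilde\ell$ at the grid point nearest to $\ell_{t_1}$. Keep it constant until it would differ from $\ell_t$ by more than $2\nu$, and then reset it to the nearest grid point. Each reset uses at least $\nu$ of the variation, so there are at most $n^{0.24}$ jumps. For this profile,

$$\|\tilde r_t-r_t\|\le2\nu\|r_t\|\qquad(t_1<t\le t_2).$$

From now on we use this profile and its exploration.

**Step 4: the two trajectories are close.** Put $\Delta_t=z_t-\tilde z_t$ and $\delta_t=\|\Delta_t\|$. By (17),

$$\|\tilde F(\tilde z_t)-F(\tilde z_t)\|\le K|Y_t|\le K\omega(\theta_t+\delta_t). \tag{21}$$

Insert this into (12) and (13). The additional terms are at most $K(\omega\theta_t\delta_t+\omega\delta_t^2+\omega^2\theta_t^2)$. By Young's inequality, with a smaller $c$,

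$$\delta_{t+1}^2\le\delta_t^2-c\,\delta_t^3+K\big(\epsilon^3+(\omega\theta_t)^{3/2}+\nu^2\|r_{t+1}\|^2\big). \tag{22}$$

The last term sums to at most $K(T\epsilon^3+\omega^{3/2}T^{1/2}+\nu^2)$. These three quantities are of order $n^{-0.15}\log^3n$, $n^{-0.285}$ and $n^{-0.2}$, so the sum is at most $KT\epsilon^3$. In particular $\sum_I\delta_t^3\le K$.

By (18) and (19), any $\lceil n^{0.3}\rceil$ points of $I$ contribute at most $K\epsilon n^{0.2}\le\beta$ to the sum we want to bound. We may thus assume that $I$ is longer than this. Among its first $\lceil n^{0.3}\rceil$ points there is a $t_0$ with $\delta_{t_0}^2\le Kn^{-0.2}$, and it remains to treat $J=[t_0,t_2]$. Summing (22) from $t_0$ gives

$$\sum_{t\in J}\delta_t^3\le KT\epsilon^3 . \tag{23}$$

**Step 5: telescoping.** We have $\langle\zeta,z_t\rangle=Y_t+\langle\zeta,\Delta_t\rangle$. By (21) and Hölder's inequality,

$$\sum_{t\in J}|Y_t|\le K\omega T^{2/3}\le K\beta .$$

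Let $w$ be the vector of Lemma 4. For $t,t+1\in J$, since $\Delta_{t+1}\in V$,

$$\langle\zeta,\Delta_{t+1}\rangle=\langle w,\Delta_{t+1}\rangle-\langle DMw,\Delta_{t+1}\rangle+O(\|w\|\,\delta_{t+1}/s).$$

The vector $DMw$ lies in the first block. The first block of $\Delta_{t+1}$ is

$$F(z_t)-F(\tilde z_t)+O(\|r_{t+1}\|^2+|Y_t|).$$

So (11) with $z=z_*$ yields

$$\langle\zeta,\Delta_{t+1}\rangle=\langle w,\Delta_{t+1}-\Delta_t\rangle+\|w\|\;O\Big(\frac{\delta_{t+1}}s+(\epsilon+\theta_t+\delta_t)\delta_t+\|r_{t+1}\|^2+|Y_t|\Big).$$

The first term telescopes to $O(\|w\|)$. Hölder's inequality with three factors, (18) and (23) give

$$\sum_{t\in J}\Big(\frac1s+\theta_t+\delta_t\Big)\delta_t\le KT^{1/3}(T\epsilon^3)^{1/3}=K\epsilon T^{2/3}.$$

The remaining term $\langle\zeta,\Delta_{t_0}\rangle$ is $O(\epsilon)$. Altogether

$$\Big|\sum_{t\in J}\langle\zeta,\Delta_t\rangle\Big|\le K\epsilon^2\sqrt s\;T^{2/3}\le Kn^{-0.46+0.09+0.36}\log^2n=K\beta .$$

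With (20), this proves the proposition. ∎

### 3.6 Proof of Theorem 1

We work on the events of Proposition 1 for both drives. Bars now denote mean-field quantities at the gain $\chi e^\Lambda$. In particular $\bar r_a=v_a/\sqrt{\bar C_a}$ and $\bar\rho_a=\sqrt{1-\|\bar r_a\|^2}$.

*Part (i).* By (7),

$$C_t=\sum_{k=0}^t\|v_k\|^2\chi^{t-k}\prod_{a=k}^{t-1}\gamma(z_a).$$

Let $\pi_k$ be the $k$-th term divided by $C_t$, and let $S_k=\sum_{a=k+1}^t\|r_a\|^2$. Then

$$\sum_{i\le k}\pi_i=\prod_{a=k+1}^t(1-\|r_a\|^2)\le e^{-S_k}.$$

As $S_k$ decreases in $k$, the probability vector $\pi$ gives mass at most $e^{-x}$ to $\{k:S_k\ge x\}$. By (16),

$$\frac{\bar C_t}{C_t}=\sum_k\pi_k\exp\big(O(\beta(1+S_k))\big)=1+O(\beta).$$

*Part (ii).* Part (i) gives $r_a=(1+O(\beta))\,\bar r_a$. It also gives $\rho_a-\bar\rho_a=O(\beta\|\bar r_a\|^2)$. For $\|\bar r_a\|^2\le1/2$ this is immediate. Otherwise it follows, for $a\ge1$, from

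$$\rho_a^2=\chi\gamma(z_{a-1})C_{a-1}/C_a=(1+O(\beta))\,\bar\rho_a^2.$$

Write a subscript $+$ for the step $(a,b)\to(a+1,b+1)$. By (7), (10) and (4),

$$R_+=\rho_+\rho'_+f(R)+\langle r_+,r'_+\rangle+O(\epsilon(1-R)),\qquad \bar R_+=\bar\rho_+\bar\rho'_+f(\bar R)+\langle\bar r_+,\bar r'_+\rangle .$$

By (6), the error $E=2|R-\bar R|$ obeys

$$E_+\le E-cE^{3/2}+K\epsilon(1-R)+K\beta\big(\|\bar r_+\|^2+\|\bar r'_+\|^2\big). \tag{24}$$

If $\min(a,b)=0$, then $R_{ab}=\langle r_a,r'_b\rangle$ and $E=O(\beta)$. Lemma 2 applied to $\sqrt E$ gives $E\le K\beta^{2/3}\le n^{-0.006}$ for all $a,b$.

*Part (iii).* By (12), (13) and Lemma 2, we have $1-R\le K\vartheta^2$ during the last $\lfloor k/2\rfloor$ steps. Since $\epsilon\le\beta\vartheta$, the last two terms of (24) are then at most $K\beta\vartheta^3$. Lemma 2 gives $\sqrt E\le K(1/k+\beta^{1/3}\vartheta)\le Kn^{-0.003}\vartheta$. ∎

## 4 Comparison of RNNs and DNNs

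### 4.1 Kernel

In the DNN the factors $\gamma(z_a)$ in (7) are independent, with mean $1$ and variance $\kappa/n$. The triangle inequality in $L^2$ gives, for any gain and drive,

$$\mathbb E\big(C_a/\bar C_a(\chi)-1\big)^2\le(1+\kappa/n)^a-1\qquad\text{(DNN)}. \tag{25}$$

So the mean-field variance is correct for the DNN at all depths $a=o(n)$.

For the RNN the relevant quantity is the age of the signal. Give the age $i\in\{0,\dots,a\}$ the weight $\bar\pi_i=\chi^i\|v_{a-i}\|^2/\bar C_a(\chi)$, and let $\mathcal A=\sum_ii\,\bar\pi_i$ be the mean age.

**Corollary 1.** *Let $a=O(\sqrt n)$, with any gain and drive. In the RNN, $C_a/\bar C_a(\chi)\to1$ in probability if and only if $\mathcal A=o(\sqrt n)$.*

*Proof.* By Theorem 1 the ratio equals $(1+o_P(1))\sum_i\bar\pi_ie^{i\Lambda}$. The sum differs from $1$ by at most $\mathcal A|\Lambda|e^{a|\Lambda|}$, which proves sufficiency. By Jensen's inequality it is at least $e^{\mathcal A\Lambda}$. The event $\sqrt n\Lambda\ge1$ has positive limiting probability, which proves necessity. ∎

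If the drive vanishes after the first step, the sum has one term and the ratio is $e^{a\Lambda}(1+o_P(1))$. In general, linearizing in $\Lambda$ gives the variance $\kappa\mathcal A^2\bar C_a^2/n$. This is the next-to-leading-order double sum of [4], evaluated with full correlation between all time points.

### 4.2 Finite-size instability

Consider the critical window with a drive of constant strength:

$$\chi=1+\mu/\sqrt n,\qquad \|v_a\|^2=\sigma^2>0\quad(a\ge1), \tag{26}$$

where $\mu$, $\sigma$ and $\|v_0\|$ are fixed. This includes static and uncorrelated biases. It also includes input sequences of constant norm, if $\sigma^2$ denotes the total strength. Let

$$\lambda\sim\mathcal N(\mu,\kappa),\qquad q(\tau)=\frac{e^{\lambda\tau}-1}\lambda .$$

**Corollary 2.** *Assume (26).*

*(a) Jointly for finitely many $\tau>0$, we have $C_{\lfloor\tau\sqrt n\rfloor}/\sqrt n\Rightarrow\sigma^2q(\tau)$. All positive moments converge. In particular*

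$$\frac{\mathbb E\,C_{\lfloor\tau\sqrt n\rfloor}}{\sqrt n}\to\sigma^2\int_0^\tau e^{\mu x+\kappa x^2/2}\,dx . \tag{27}$$

*(b) If $a/\sqrt n\to\infty$ and $a\le n^{0.54}$, then jointly*

$$\frac{\sigma^2\sqrt n}{C_a}\Rightarrow\max(-\lambda,0),\qquad \frac{\sqrt n}a\log\frac{C_a}{\sqrt n}\Rightarrow\max(\lambda,0).$$

*Proof.* The variable $\lambda_n=\sqrt n\log(\chi e^\Lambda)$ converges in distribution to $\lambda$, and

$$\bar C_a(\chi e^\Lambda)=\|v_0\|^2e^{\lambda_na/\sqrt n}+\sigma^2\,\frac{e^{\lambda_na/\sqrt n}-1}{e^{\lambda_n/\sqrt n}-1}.$$

The limits in distribution follow from Theorem 1(i) and $\mathbb P(\lambda=0)=0$. Uniform integrability is proved in Appendix 6.3. ∎

For $\mu<0$, mean-field theory predicts the plateau $\sigma^2\sqrt n/|\mu|$, and by (25) the DNN attains it. The RNN either settles on the random plateau $\sigma^2\sqrt n/|\lambda|$ or grows at the rate $\lambda/\sqrt n$ up to the horizon. The second alternative has the limiting probability $\Phi(\mu/\sqrt\kappa)$, where $\Phi$ is the standard normal distribution function. For ReLU this is

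$$\Phi\Big(\sqrt{\tfrac n5}\,\big(\tfrac{g^2}2-1\big)\Big).$$

Conversely, for $\mu>0$ a positive fraction of the RNNs settles although mean-field theory predicts growth.

Part (a) also identifies the network prior. A scalar readout $y$ at time $\lfloor\tau\sqrt n\rfloor$ satisfies $n^{-1/4}y\Rightarrow\sigma\sqrt{q(\tau)}\,Z$, with $Z$ standard normal and independent of $\lambda$. The RNN prior is thus a nontrivial scale mixture, while the DNN prior is Gaussian.

### 4.3 Correlations across time

**Corollary 3.** *Assume (26) with orthogonal $v_1,v_2,\dots$, as for uncorrelated biases. Let $a=\lfloor\tau\sqrt n\rfloor$ and $b=\lfloor\tau'\sqrt n\rfloor$ with $0<\tau<\tau'$. Then, for $v'=v$,*

$$n^{1/3}(1-R_{ab})\Rightarrow\frac12\Big[\frac{3\pi}{4\phi_2^2}\Big(\frac1{q(\tau)}+\frac1{q(\tau')}\Big)\Big]^{2/3}.$$

*Proof.* By tightness we may assume that $\lambda_n$ is bounded, and we evaluate $q$ at $\lambda_n$. Theorem 1(iii), with $\vartheta=Kn^{-1/6}$ and $k=\lfloor n^{1/4}\rfloor$, reduces the claim to $x=2(1-\bar R)$.

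By Lemma 2, $x=O(n^{-1/3})$ during the last $\lfloor k/2\rfloor$ steps. There the mean-field recursion reads

$$x_+=\Psi(x)+S+o(n^{-1/2}),\qquad S=n^{-1/2}\big(1/q(\tau)+1/q(\tau')\big).$$

Let $x_*$ solve $x_*-\Psi(x_*)=S$. By (6) and Lemma 2, applied to $\sqrt{|x-x_*|}$, the final value is $x_*+o(n^{-1/3})$. By (5), $x_*^{3/2}\sim3\pi S/(4\phi_2^2)$. ∎

## 5 Discussion

Theorem 1 gives a precise form, for Gaussian rectifier networks, to the mechanism proposed by Segadlo et al. [4]. When the drive is weak relative to the activity, the rectifier aligns the state with one direction $z_*$ selected by the weights. The same sampling error in the gain is then applied at every step. A DNN draws a new error in each layer. Errors of size $n^{-1/2}$ therefore become visible after $\sqrt n$ steps in the RNN and after $n$ layers in the DNN. In the language of disordered systems, $\chi=e^{-\Lambda}$ is a sample-dependent pseudo-critical point [12], here established on a finite time horizon.

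The closest earlier results concern other models. Hanin and Nica [6] proved log-normal limits for deep ReLU networks, using the independence of the layers. Seleznova [8] found, for driven linear recurrences with complex weights, the mean profile $\int_0^\tau2x^{-2}\sinh(x^2/2)\,dx$. Equation (27) at $\mu=0$ is its rectifier counterpart. Seleznova and Dörnemann [13] studied fluctuations in the linear model. The linear case $\phi_2=0$ is not covered here, because the alignment comes from the term of order $x^{3/2}$ in (6). The alignment itself is known at infinite width [14].

Several of our tools are borrowed. Li and Wei [15] combined sequential conditioning with uniform concentration to follow approximate message passing for polynomially many steps. Reeves [16] gave couplings for general Lipschitz iterations, with bounds that grow exponentially in the number of steps. Estimate (28) below is a quantitative form of the weight distribution condition of Hand and Voroninski [17]. Resolvent correctors for time averages go back to Kipnis and Varadhan [18], and removing one direction from the disorder is a cavity argument. The steps specific to this problem are the bound on the corrector through the triangular structure of the exploration, and the estimate (16), which measures errors by the accumulated drive. The latter is why no condition on the size of the inputs or the gain is needed.

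The results have limits. They need Gaussian parameters, a homogeneous activation and inputs fixed independently of the parameters. The exponents are not optimized, and the error bounds are asymptotic. We do not know whether a network that has settled by time $n^{0.54}$ remains stable forever. Finally, the kernel is close to rank one in the critical window, and our entrywise bounds do not control its inverse. The noise-free predictive distribution in this regime therefore remains open.

## 6 Appendix

### 6.1 Proof of Lemma 1

Identify $V$ with $\mathbb R^d$. Then $M$ acts as the matrix $G=[g_1,\dots,g_d]$ with independent $\mathcal N(0,1/n)$ entries. We use two standard facts [19]:

- $\|G\|\le1+\sqrt{d/n}+\sqrt{2j/n}$ with probability at least $1-e^{-j}$.
- By Bernstein's inequality, an average of $n$ independent centered variables of sub-exponential norm at most $1$ is bounded in modulus by $K(\sqrt{j/n}+j/n)$ with probability at least $1-2e^{-j}$.

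**Part (a).** The function $\psi=\phi\phi'$ is $2$-Lipschitz. The process

$$X(x,y)=\langle Gy,\psi(Gx)\rangle-\langle y,x\rangle$$

on the product of two unit balls of $\mathbb R^l$ is centered. Its increment between points at distance $\delta$ is an average of $n$ independent variables of sub-exponential norm at most $K\delta$.

Take $2^{-i}$-nets with at most $e^{Kil}$ points. Outside an event of probability $2e^{-i(l+j)}$, all increments between neighboring points of the levels $i-1$ and $i$ are at most

$$K2^{-i}\Big(\sqrt{i(l+j)/n}+i(l+j)/n\Big).$$

Summing over $i\ge1$, starting from $X(0,0)=0$, bounds $\sup|X|$. A union bound over $l$ proves (a).

**Part (b).** For $g\sim\mathcal N(0,I_d)$ let $Q(x,y)=\mathbb E\big[gg^{\mathsf T}\phi'(g\cdot x)\phi'(g\cdot y)\big]$. We claim that, with probability at least $1-Ke^{-u}$, we have $\|G\|\le2$ and

$$\|G^{\mathsf T}D_xD_yG-Q(x,y)\|\le\epsilon\qquad\text{for all }x,y\ne0. \tag{28}$$

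Choose $2n$-Lipschitz functions $0\le\varphi_-\le\phi'\le\varphi_+\le\sqrt2$ that agree with $\phi'$ outside $[-1/n,1/n]$. Let $\hat g_i$ be the rows of $\sqrt n\,G$. For unit vectors $x,y,w$, the quadratic form $w^{\mathsf T}G^{\mathsf T}D_xD_yGw$ lies between

$$S_\pm=\frac1n\sum_i(\hat g_i\cdot w)^2\,\varphi_\pm(\hat g_i\cdot x)\,\varphi_\pm(\hat g_i\cdot y).$$

By Cauchy–Schwarz, $\mathbb ES_+-\mathbb ES_-\le Kn^{-1/2}$. On the event $\|G\|\le2$, the functions $S_\pm$ and their means are $Kn^{3/2}$-Lipschitz in $(x,y,w)$. Bernstein's inequality on an $n^{-2}$-net with at most $(3n^2)^{3d}$ points bounds all deviations by $K\sqrt{(d\log n+u)/n}\le\epsilon$. The matrices in (28) are symmetric, so this proves the claim.

The symmetry $g\to-g$ gives $Q(z,z)=I$, and (8) follows. Along a line segment, $\gamma(x)-\|x\|^2$ has the second derivative given by $2(G^{\mathsf T}D_x^2G-I)$ almost everywhere. Taylor's formula gives (9).

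Put $x_\tau=y+\tau(x-y)$. Then

$$\phi(Gx)-\phi(Gy)=\int_0^1D_{x_\tau}G(x-y)\,d\tau . \tag{29}$$

Squaring and using (28) gives

$$\|\phi(Gx)-\phi(Gy)\|^2=\Psi(\|x-y\|^2)+O(\epsilon\|x-y\|^2).$$

Since $\gamma=1+O(\epsilon)$ and $\gamma$ is $2\epsilon$-Lipschitz on the sphere,

$$F(x)-F(y)=\phi(Gx)-\phi(Gy)+O(\epsilon\|x-y\|). \tag{30}$$

This proves (10).

Finally, let $z$ be a unit vector and $x\ne0$. The signs of $g\cdot x$ and $g\cdot z$ differ with probability $\angle(x,z)/\pi\le K\|x-z\|$. This event depends only on the polar angle of $g$ in a plane containing $x$ and $z$. That angle is independent of the radius in the plane and of the orthogonal component of $g$. Hence $\|Q(x,z)-I\|\le K\|x-z\|$. Taking the inner product of (29) with $D_zGw$, and using (28) and (30), proves (11). ∎

### 6.2 Proof of Lemma 2

We may assume $\eta\le1$. Let $\delta_*=(2/c)^{1/3}\eta$. If $\delta_k>\delta_*$, then $\delta_{k+1}^2\le\delta_k^2(1-c\delta_k/2)$. So the sequence decreases at this step, and $1/\delta_{k+1}\ge1/\delta_k+c/4$. Until it first reaches $[0,\delta_*]$, the sequence is therefore at most $\min\{\delta_0,K/(k+1)\}$.

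If $\delta_k\le\delta_*$, then $\delta_{k+1}^2\le\delta_*^2+\eta^3\le K\eta^2$. Since the sequence decreases above $\delta_*$, it stays below $K\eta$ from then on. ∎

### 6.3 Convergence of moments

Let $a\le\tau\sqrt n$ and $H=\log\big(C_a/\bar C_a(\chi)\big)$. We show that $\mathbb P(H>Kj^{0.99})\le Ke^{-j}$ for all $j\ge1$.

For $j\le n^{0.255}$, Theorem 1(i) and Lemma 3 give $H\le1+a|\Lambda|\le K\sqrt j$ with the required probability.

For $j>n^{0.255}$, apply Lemma 1(a) to the exploration $z_0,\dots,z_a$. It gives $\log\gamma(z_t)\le K\sqrt{(a+1+j)/n}$ for all $t\le a$. Hence $H\le K\sqrt{\sqrt n+j}\le Kj^{0.99}$.

All positive moments of $C_a/\bar C_a(\chi)$ are therefore bounded uniformly in $n$. Under (26) we have $\bar C_a(\chi)\le K\sqrt n$, which gives the uniform integrability used in Corollary 2. ∎
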